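# High-Dimensional Linear Contextual Bandits in Nearly Dimension-Free Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched algorithms for linear contextual bandits store $m$ directions of $\mathbb R^d$, and their regret grows with the spectral tail that these directions miss. We show that the directions need not be stored. We give a randomized algorithm that uses $\tilde O(m^2)$ space, random seeds included, in place of $O(md)$. It spends $\tilde O(md)$ amortized time per context and tolerates adaptively chosen contexts. With high probability, its regret on every interval $I$ of rounds is $\tilde O(m\sqrt{|I|}+\sqrt{|I|\Lambda(I)})$, where $\Lambda(I)$ is the spectral tail of the contexts played during $I$. Over the whole horizon, this is the bound of Chen *et al.* [2020] with the dimension removed. When the played contexts change subspace a few times, our bound remains $\tilde O(m\sqrt T)$, although bounds based on the global tail can become linear in $T$.

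## 1 Introduction

In a linear contextual bandit, a learner is repeatedly shown $K$ vectors in $\mathbb R^d$, picks one, and receives a noisy linear function of its choice. LinUCB has regret $\tilde O(d\sqrt T)$ over $T$ rounds, even if the contexts react to the learner's earlier actions [Abbasi-Yadkori *et al.*, 2011]. It keeps a $d\times d$ matrix, which is too large in high dimension.

Matrix sketching is the usual remedy. CBRAP [Yu *et al.*, 2017] projects the contexts onto $m$ random directions, at the price of a regret term of order $T/\sqrt m$. SOFUL [Kuzborskij *et al.*, 2019] uses Frequent Directions (FD) [Ghashami *et al.*, 2016], and its regret depends on the total shrinkage $\Delta_T$ of the sketch. The closest work to ours is CBSCFD [Chen *et al.*, 2020], which uses $O(md)$ space and has regret
$$\tilde O\Big(\big(\sqrt{m+d\log(1+\Delta_T)}+\sqrt{\Delta_T}\big)\sqrt{mT}\Big).\tag{1}$$
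Wen *et al.* [2026] avoid linear regret under heavy tails by letting the sketch grow, up to $d^2$ space. For a fixed arm set split into $J$ clusters of rank $m$, Yang *et al.* [2026a; 2026b] obtain regret $\tilde O(m\sqrt{JT})$ with one sketch or basis per cluster. FD has also been applied to federated bandits [Yang *et al.*, 2026c] and multinomial logistic bandits [He *et al.*, 2026].

All these methods store at least an $m\times d$ matrix. A learner whose contexts arrived in the coordinates of the relevant $m$-dimensional subspace would need only $m^2$ numbers. Moreover, (1) grows polynomially with $d$, and it requires a single subspace to fit the entire horizon.

We remove these three limitations with one algorithm. There are two obstacles to using random projections for this purpose. First, an adaptive adversary can defeat any fixed low-dimensional linear sketch [Hardt and Woodruff, 2013]. In a bandit it can probe the sketch with arms that are never played, and these add nothing to the tail. Second, treating the projection error as ordinary misspecification costs an extra factor $\sqrt m$ [Lattimore *et al.*, 2020].

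Our contributions are as follows.

- We give an algorithm, CBLRP, with regret $\tilde O((\sqrt m+\sqrt{\Delta_T})\sqrt{mT})$ in $\tilde O(m^2)$ space. The dimension does not enter the regret, and it enters the space only through logarithms.
- We prove the regret bound on all intervals at once, each with its own tail. The algorithm needs to know neither the tails nor the intervals.

To overcome the first obstacle, we adapt the estimator–corrector–learner framework of Gribelyuk *et al.* [2026] from norms to projections onto a subspace. To overcome the second, we regress only on exact linear combinations of the observations.

## 2 Preliminaries

This section fixes the notation and the model, and then describes the random maps that we use.

### 2.1 Notation and Definition

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $(X)_j$ for a best rank-$j$ approximation of $X$. The relation $a\approx_\gamma b$ means $e^{-\gamma}b\le a\le e^\gamma b$. In regret bounds, $\tilde O$ hides powers of $\log(T/\delta)$ and treats $R,S,L$ below as constants. In time and space bounds, it hides powers of $\log(dKTSL/\delta)$.

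**Definition 1.** A linear map $\Pi$ is an *$\varepsilon$-embedding* of a subspace $U$ if $\|\Pi z\|^2\approx_\varepsilon\|z\|^2$ for all $z\in U$.

As in the work cited above, we count real numbers stored and arithmetic operations. Drawing a random bit, a biased coin or a standard normal costs one operation. Each context is read once, coordinate by coordinate. All randomness that is used again counts toward the space.

### 2.2 Problem Setting

In round $t\le T$ the learner sees $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, plays $x_t=x_{t,a_t}$, and observes $y_t=x_t^\top\theta_*+\eta_t$. We assume
$$\|x_{t,a}\|\le L,\qquad\|\theta_*\|\le S,\qquad|x_{t,a}^\top\theta_*|\le1,$$
and that $\eta_t$ is $R$-sub-Gaussian given the past and the current action. The environment may depend arbitrarily on earlier contexts, actions and rewards, but it does not see the learner's random bits. After enlarging $R$ and $L$, we may assume $R\ge1$ and $SL\ge1$. The learner knows $T,K,R,S,L$ and chooses $1\le m\le\min\{d,T\}$.

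The regret in round $t$ is $r_t=\max_a x_{t,a}^\top\theta_*-x_t^\top\theta_*$. For an interval $I$, let $X_I$ have rows $x_t^\top$, $t\in I$, and put
$$\Lambda(I)=\|X_I-(X_I)_{2m}\|_F^2 .$$
If $I_1,I_2,\dots$ are disjoint subintervals of $I$, then
$$\textstyle\sum_i\Lambda(I_i)\le\Lambda(I),\tag{2}$$
because the rows of $(X_I)_{2m}$ give an approximation of rank at most $2m$ to each $X_{I_i}$.

In the algorithms and proofs we rescale so that $L=1/2$ and $S\ge2$. This changes neither $SL$ nor $S^2\Lambda(I)$.

### 2.3 Frequent Directions and Random Projection

The sketch $Z$ of Chen *et al.* [2020] has at most $2m$ rows. For $X=X_{[T]}$, the matrix $X^\top X-Z^\top Z$ is positive semidefinite. Its trace is at most $2m\Delta_T$, since each shrinkage acts on at most $2m$ singular values. Projecting $X$ onto the row space of $Z$ therefore gives
$$\Lambda([T])\le2m\Delta_T.\tag{3}$$
So it suffices to prove bounds in terms of $\Lambda$.

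Let $n=KT$ and $\tau=1/(S\sqrt T)\le1/2$. We *lift* the $i$-th context received to $(x,\tau e_i)\in\mathbb R^{d+n}$, and $\theta_*$ to $(\theta_*,0)$. Rewards are unchanged. A lifted context has norm at most $1$ and lies at distance at least $\tau$ from the span of the earlier ones. Every linear combination $(v',v'')$ of lifted contexts satisfies
$$\|v'\|\le\Gamma\|v''\|,\qquad\Gamma=\sqrt n/\tau.\tag{4}$$
From now on contexts are lifted, except that $\Lambda$ refers to the original ones. Lifting increases a tail by at most $\tau^2T=S^{-2}$.

**Lemma 1.** *Let $Q\ge1$, $\varepsilon,\alpha\in(0,1)$ and $k=\lceil c\,\varepsilon^{-2}(Q+\log(1/\alpha))\rceil$, for a large absolute constant $c$. There is a random map*
$$\Pi(v',v'')=(Gv'+\Xi v'')/\sqrt k\in\mathbb R^k,$$
*where $\Xi$ is a standard Gaussian matrix independent of $G$, with the following properties.*

*(a) $G$ is generated from $\tilde O(k^2)$ random bits. The product $Gv'$ can be computed in one pass over $v'$, in $\tilde O(kd+k^2)$ time and $\tilde O(k^2)$ space.*

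*(b) Suppose a deterministic strategy adaptively chooses at most $Q$ probes $v_i$, seeing $\Pi v_i$ after each, and that (4) always holds on their span. Then $\Pi$ is an $\varepsilon$-embedding of this span with probability at least $1-\alpha$.*

The proof, in Appendix A, uses the generator of Nisan [1992] in the manner of Indyk [2006]. Column $i$ of $\Xi$ is needed only when context $i$ arrives, so $\Xi$ is never stored.

## 3 Main Results

We first describe a structure that projects onto a subspace without storing it. We then build the bandit algorithm on this structure and bound its regret.

### 3.1 Layered Random Projection

Layered Random Projection (LRP) holds a random map $\Pi$ and represents a subspace $U$, initially $\{0\}$. It has two operations.

- **Query**$(x)$ takes the next context and returns $(\Pi u,s)$. Here $u\in U$ approximates the point nearest to $x$, and $s$ estimates the distance. The operation also provides $\Pi x$ in *sealed* form: the user may store sealed vectors and combine them linearly, but may base no choice on their values.
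- **Insert**$(z)$ takes a linear combination $z$ of earlier queries, supplied as the sealed vector $\Pi z$. It adds $z$ to $U$ and unseals $\Pi z$.

The design follows Gribelyuk *et al.* [2026]. A long-lived sketch only checks answers proposed by a shorter-lived one, and every rejected answer teaches the proposer something. Here the proposer learns a subspace, and we measure its progress by a determinant.

For a capacity of $N$ insertions and a failure probability $\delta_0$, set
$$H=\lceil\log_2(2n)\rceil,\qquad\varepsilon=\frac1{12(H+1)},\qquad\gamma_j=6\varepsilon(H-j),$$
$$\kappa=\log(1+\tau^{-2}),\qquad D=\lceil40\kappa/\varepsilon^2\rceil,\qquad Q=16D^2(H+1)N.$$
There are levels $j=0,\dots,H$. Level $j$ has a subspace $U_j$ and an independent map $\Pi_j$ from Lemma 1, with
$$\alpha=\frac{\delta_0}{(H+1)(n+N)(n+1)^{Q+1}}.$$
Thus $k=\tilde O(N)$. The user's map and subspace are $\Pi=\Pi_0$ and $U=U_0$. Write $\|v\|_{(j)}=\|\Pi_jv\|$, and let $P_j$ be the orthogonal projection onto $U_j$ in this norm.

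To *restart* a level is to draw a fresh map and set its subspace to $\{0\}$. All levels begin in this state. A *life* is the period between restarts. Level $j$ *opens* a query when level $j$ or level $j-1$ raises an alarm on it in Algorithm 1. Level $0$ also opens each inserted vector.

**Algorithm 1: LRP, Query$(x)$**

1. Compute $\Pi_jx$ for all $j$.
2. For $j=H,H-1,\dots,0$, update a pair $(u,s)$ as follows.
   - If $j<H$ and $\|u-z\|_{(j)}^2+s^2\approx_{\gamma_j}\|x-z\|_{(j)}^2$ for all $z\in U_j$, set $s^2\leftarrow s^2+\|u-P_ju\|_{(j)}^2$ and then $u\leftarrow P_ju$.
   - Otherwise raise an *alarm*, and set $u\leftarrow P_jx$ and $s\leftarrow\|x-u\|_{(j)}$.
3. For each $j<H$ that raised an alarm, add $x$ to $U_{j+1}$.
4. For $j=0,\dots,H-1$: if $\dim U_{j+1}=(j+2)N$, replace $U_{j+1}$ by the image of $U_j$ under the $\|\cdot\|_{(j)}$-orthogonal projection onto $U_{j+1}$.
5. If some level has opened $Q$ vectors in its current life, take the least such $j$. Abort if $j=0$. Otherwise restart levels $j,\dots,H$.
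6. Return $(\Pi_0u,s)$.

Step 5 is also run after each insertion. Step 4 ensures $\dim U_j\le(j+1)N$.

No vector of $\mathbb R^{d+n}$ is stored. For a $\|\cdot\|_{(j)}$-orthonormal basis of $U_j$, we keep its images under $\Pi_j$ and, if $j\ge1$, under $\Pi_{j-1}$. The vector $u$ is passed between levels by its coefficients. A vector whose image depends linearly on the stored ones is not added to a basis, and projections use pseudoinverses when necessary.

**Theorem 1.** *Suppose a user makes at most $n$ queries and $N$ insertions, and its choices depend on the randomness of LRP only through returned and unsealed values. With probability at least $1-\delta_0$, LRP never aborts, $\Pi$ is always a $(\log2)$-embedding of $U$, and every answer satisfies*
$$\|u-z\|^2+s^2\approx_{\log2}\|x-z\|^2\qquad\text{for all }z\in U.\tag{5}$$
*LRP uses $\tilde O(N^2)$ space, $\tilde O(Nd+N^2)$ amortized time per query, and $\tilde O(N^2)$ time per insertion.*

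The theorem follows from three properties.

**Property 1.** *With probability at least $1-\delta_0$, at every operation and every level $j$, the map $\Pi_j$ is an $\varepsilon$-embedding of the span of the current input and the vectors opened in its life. This span contains $U_j$ and, for $j<H$, also $U_{j+1}$.*

*Proof.* The last sentence holds because level $j+1$ restarts whenever level $j$ does. For the rest, we take a union bound over alarm times, as in Ben-Eliezer *et al.* [2022].

Draw an independent map in advance for each level and each possible starting time. There are at most $(H+1)(n+1)$ such maps. Choose one, at level $j$, and fix all other randomness, including the user's. Whether this life occurs, and the state at its start, do not depend on the chosen map.

For $\mathcal S\subseteq[n]$ with $|\mathcal S|\le Q$, define a *scripted run*. During this life, level $j$ skips its test and raises alarms exactly on the queries in $\mathcal S$. A scripted run depends on the map only through its values on opened vectors. Fewer than $Q$ vectors have been opened before any operation of the life.

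Hence, for fixed $\mathcal S$ and a fixed operation, the opened vectors followed by the input of that operation form a strategy as in Lemma 1(b). There are at most $(n+1)^Q(n+N)$ such choices. The real run coincides with the run scripted by its own alarm set. The union bound and the value of $\alpha$ finish the proof. □

We assume this event in the next two properties.

**Property 2.** *The pair leaving level $j$ satisfies $\|u-z\|^2+s^2\approx_{\gamma_j+2\varepsilon}\|x-z\|^2$ for all $z\in U_j$.*

*Proof.* By Pythagoras, either branch of step 2 gives this relation in the norm $\|\cdot\|_{(j)}$ with tolerance $\gamma_j$. Changing the norm costs $\varepsilon$ on each side. □

**Property 3.** *Level $0$ raises at most $4DN$ alarms.*

*Proof.* Fix $j<H$. In this proof all norms and inner products are those of level $j$, and $z^\perp$ is the component of $z$ orthogonal to $U_{j+1}$. Consider the quadratic form
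$$F(z)=\|z\|^2+\tau^{-2}\|z^\perp\|^2,\qquad z\in U_j.$$
Its eigenvalues lie in $[1,e^\kappa]$. Let $\Psi_j=\log\det F\ge0$, which is initially zero.

*An alarm lowers $\Psi_j$.* Suppose the test fails at $z\in U_j$ for the incoming pair $(u,s)$. Put $z'=z-z^\perp$ and $M=\|x-z'\|^2+\|z^\perp\|^2$. By Properties 1 and 2, the incoming pair is accurate on $U_{j+1}$, in the present norm, with tolerance $\gamma_{j+1}+4\varepsilon=\gamma_j-2\varepsilon$. Therefore
$$\|u-z\|^2+s^2=\|u-z'\|^2+s^2+\|z^\perp\|^2\approx_{\gamma_j-2\varepsilon}M.$$
Since the test fails, $\|x-z\|^2=M-2\langle x^\perp,z^\perp\rangle$ lies outside $[e^{-2\varepsilon}M,e^{2\varepsilon}M]$. Hence $2|\langle x^\perp,z^\perp\rangle|\ge\varepsilon M$. As $\|x^\perp\|^2\le M$, the unit vector $\nu=x^\perp/\|x^\perp\|$ satisfies
$$\langle\nu,z\rangle^2\ge\varepsilon^2M/4.$$
Lifting and Property 1 give $M\ge\tau^2/2$ and $\|x\|^2\le2$. Thus $\|z\|^2\le2\|x\|^2+2M\le9M/\tau^2$, and $F(z)\le10M/\tau^2$.

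Adding $x$ to $U_{j+1}$ replaces $F$ by $F'=F-\tau^{-2}\langle\nu,\cdot\rangle^2$. We have $F'\preceq F$ and $F'(z)\le(1-\varepsilon^2/40)F(z)$. So $\Psi_j$ falls by at least $\varepsilon^2/40$. We account for this change before any simultaneous addition to $U_j$.

*Other changes.* By eigenvalue interlacing, adding a vector to $U_j$ raises $\Psi_j$ by at most $\kappa$, and passing to a subspace of $U_j$ does not raise it. Shrinking $U_{j+1}$ in step 4 preserves $z^\perp$ for every $z\in U_j$, so it preserves $\Psi_j$. A restart that begins at level $j+1$ raises $\Psi_j$ by at most $\kappa(H+1)N$. A restart of level $j$ sets it to zero.

*Counting.* Let $n_j$ be the number of alarms at level $j$ so far, over all its lives, and let $n_{-1}=N$. At most $n_{j-1}$ vectors have been added to $U_j$. At most $(n_j+n_{j+1})/Q$ restarts have begun at level $j+1$. Since $\Psi_j\ge0$,
$$n_j\le Dn_{j-1}+\frac{n_j+n_{j+1}}{16D}\qquad(0\le j<H).$$
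With $b_j=n_j/(4D)^{j+1}$, this gives $b_j\le\frac14b_{j-1}+\frac1{16}b_j+\frac14b_{j+1}$. The coefficients sum to less than one, so the maximum of $b_{-1},\dots,b_H$ is attained at an end. Now $b_{-1}=N$ and $b_H\le n/(4D)^{H+1}\le1$. Hence $b_0\le N$. □

*Proof of Theorem 1.* Level $0$ opens at most $(4D+1)N<Q$ vectors, so there is no abort. Properties 1 and 2 give the two guarantees, because $\gamma_0+2\varepsilon\le1/2$.

The seeds and basis images occupy $\tilde O(N^2)$ space. In orthonormal coordinates on $U_j$, both sides of the test have the form $\|z-a\|^2+\sigma^2$. For $c>1$, minimizing over $z$ shows that
$$c(\|z-a\|^2+\sigma^2)\ge\|z-a'\|^2+\sigma'^2\ \ \forall z\iff c\sigma^2-\sigma'^2\ge\tfrac c{c-1}\|a-a'\|^2.$$
So each test takes $\tilde O(N^2)$ time, as does each projection, Gram–Schmidt step and restart. Step 4 costs $\tilde O(N^3)$ and occurs at a given level at most once per $N$ additions. Lemma 1(a) bounds the cost of step 1. □

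Taking $z=u$, then $z$ nearest to $x$, and then $z=0$ in (5) gives
$$\|x-u\|^2\le2s^2,\qquad s^2\le2\operatorname{dist}(x,U)^2,\qquad\|\Pi u\|^2\le4.\tag{6}$$

### 3.2 Contextual Bandits via Layered Random Projection

Our algorithm, CBLRP, runs in phases, each with a fresh copy of LRP. It inserts two kinds of vectors.

The first kind are played contexts, sampled according to their squared distance from $U$, as in online low-rank approximation [Bhaskara *et al.*, 2019]. The second kind are *commits*. Observations accumulate in a buffer $(B,C,g)$. When the buffer outweighs the current model $(A,h)$ in a relevant direction, we insert one linear combination of the buffered contexts and form the same combination of their rewards. This pair obeys the linear model exactly, so projection errors do not bias the regression.

The parameters are
$$\iota=\log\frac{16TS^2L^2}{\delta},\quad\delta_0=\frac\delta{4T},\quad N=\lceil4200\,m\iota\rceil,\quad\lambda=\frac{R^2N\iota}{S^2},\quad\mu=\frac\lambda{32N},$$
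$$\chi=\log\frac{2\lambda+6T}{\mu},\qquad\beta=R\sqrt{2N\chi+2\log(1/\delta_0)}+S\sqrt{2\lambda}.$$
Since $m\le T$, we have $\chi\le\log(64N+192TS^2)=O(\iota)$ and $\beta^2=O(R^2N\iota)$.

**Algorithm 2: CBLRP**

Begin each phase with a new LRP and with $A=\lambda I_k$, $B=\mu I_k$, $C=0_{k\times k}$ and $h=g=0$. In round $t$:

1. For each arm, let $(\phi_{t,a},s_{t,a})=\text{Query}(x_{t,a})$ and $w_{t,a}=\beta\|\phi_{t,a}\|_{A^{-1}}+2Ss_{t,a}$.
2. Play an arm maximizing $\phi_{t,a}^\top A^{-1}h+w_{t,a}$. Write $\phi_t,s_t,w_t$ for its values.
3. With probability $p_t=\min\{1,s_t^2/\lambda\}$, call Insert$(x_t)$ and go to step 6. This is a *sampling round*.
4. Otherwise this is a *regression round*. Set
$$B\leftarrow B+\phi_t\phi_t^\top,\qquad C\leftarrow C+(\Pi x_t)\phi_t^\top,\qquad g\leftarrow g+y_t\phi_t.$$
5. Let $v=A^{-1}\phi_t$. If $v^\top Bv>v^\top Av$, *commit*:
   - Rescale $v$ so that $v^\top Bv=1$, and put $f=Bv$, $\bar z=Cv$ and $b=g^\top v$.
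   - Call Insert on the sealed vector $\bar z$.
   - Set $A\leftarrow A+\bar z\bar z^\top$ and $h\leftarrow h+b\bar z$.
   - Set $B\leftarrow B-ff^\top+\mu vv^\top/\|v\|^2$, $C\leftarrow C-\bar zf^\top$ and $g\leftarrow g-bf$.
6. If the phase has made $N$ insertions, it is *complete*. Begin a new phase.

If LRP aborts, the learner plays arbitrarily from then on.

The columns of $C$ are sealed, and their coefficients depend only on returned and unsealed values and on the sampling coins. The learner and the environment together are therefore a user in the sense of Theorem 1.

While scanning the arms, we retain only the best one so far. We maintain $A^{-1}$ by the Sherman–Morrison formula. The space is thus $\tilde O(m^2)$. Scoring a context takes $\tilde O(md)$ amortized time, compared with $O(md)$ for CBSCFD. Steps 3–6 take $\tilde O(m^2)$ time.

### 3.3 Regret Analysis

**Theorem 2.** *Under the assumptions of Section 2.2, Algorithm 2 uses $\tilde O(m^2)$ space and $\tilde O(md)$ amortized time per context. There is an absolute constant $c$ such that, with probability at least $1-\delta$, every interval $I\subseteq[T]$ satisfies*
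$$\sum_{t\in I}r_t^2\le c^2\big(R^2m^2\iota^4+S^2\iota\,\Lambda(I)\big),\tag{7}$$
*and hence*
$$\sum_{t\in I}r_t\le c\Big(Rm\iota^2\sqrt{|I|}+S\sqrt{\iota\,|I|\,\Lambda(I)}\Big).\tag{8}$$

The proof rests on the following lemma, which is proved in Appendix B.

**Lemma 2.** *Given the past, the following hold for a phase $\mathcal P$ with probability at least $1-4\delta_0$.*

*(a) LRP does not abort, and $\sum_{t\in\mathcal P}r_t^2=O(R^2N^2\iota^2)$.*

*(b) If the phase is complete, then $\Lambda(\mathcal P)\ge N\lambda/1400$.*

*Proof of Theorem 2.* The resource bounds were shown in Section 3.2. There are at most $T$ phases, so Lemma 2 holds for all of them with probability at least $1-\delta$.

Among the phases meeting $I$, all but the first and last are complete and contained in $I$. By (2) and part (b), at most $2+1400\Lambda(I)/(N\lambda)$ phases meet $I$. Multiplying by the bound in part (a), and using $R^2N\iota=S^2\lambda$, gives (7). The Cauchy–Schwarz inequality gives (8). □

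### 3.4 Discussion

Taking $I=[T]$ and using (3) gives the last row of Table 1. As in the earlier results, the tail is that of the contexts played by the algorithm in question.

| Algorithm | Space | Upper regret bound |
|---|---|---|
| LinUCB | $O(d^2)$ | $\tilde O(d\sqrt T)$ |
| CBRAP | $O(md)$ | $\tilde O(\sqrt{mT}+T/\sqrt m)$ |
| SOFUL | $O(md)$ | $\tilde O((1+\Delta_T)^{3/2}(m+d\log(1+\Delta_T))\sqrt T)$ |
| CBSCFD | $O(md)$ | $\tilde O((\sqrt{m+d\log(1+\Delta_T)}+\sqrt{\Delta_T})\sqrt{mT})$ |
| CBLRP | $\tilde O(m^2)$ | $\tilde O((\sqrt m+\sqrt{\Delta_T})\sqrt{mT})$ |

Table 1: Space and regret. The first four rows are as reported by Chen *et al.* [2020].

Tuning the regularizer $\lambda'$ of CBSCFD does not remove $d$ from its bound, since $d\log(1+\Delta_T/\lambda')+\lambda'=\Omega(\min\{d,\sqrt{d\Delta_T}\})$ for every $\lambda'>0$.

Bound (8) holds on every interval, in the spirit of strongly adaptive regret [Daniely *et al.*, 2015]. For any partition into intervals $I_1,\dots,I_J$, even one chosen in hindsight, the total regret is therefore
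$$\tilde O\Big(m\sqrt{JT}+\sum_{i=1}^J\sqrt{|I_i|\,\Lambda(I_i)}\Big).$$
If the played contexts have rank at most $2m$ on each piece, this is $\tilde O(m\sqrt{JT})$. Already for $J=2$, two orthogonal pieces can have $\Lambda([T])=\Omega(T)$, and then (3) makes (1) linear in $T$.

Up to logarithms, neither term of (8) can be improved in a bound that is free of $K$ and $d$. The first is needed in dimension $m$ with sufficiently many arms [Dani *et al.*, 2008]. For the second, fix $\Lambda\le T$ and take $K=d=2T$, arms $\sqrt{\Lambda/T}\,e_a$, no noise, and a uniformly random basis vector as $\theta_*$. The tail is at most $\Lambda$. Any learner misses the good arm throughout with probability at least $1/2$, and then has regret $\sqrt{\Lambda T}$.

The improvement has costs. CBSCFD is deterministic, whereas CBLRP needs private randomness. Our first regret term carries one more logarithm than the bound for CBSCFD at $\Delta_T=0$. The constants and logarithmic factors in our time and space bounds are large, so the result is asymptotic, and we report no experiments.

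## 4 Conclusions

A linear contextual bandit can exploit an approximately $m$-dimensional structure without storing the subspace. Up to logarithms, it needs only the space of LinUCB in dimension $m$, even against adaptive contexts. Its regret is free of $d$ and, on each interval, depends only on the tail of that interval. We have not proved that $m^2$ space is necessary.

## A Proof of Lemmas

We use two published results.

**Fact 1** [Davidson and Szarek, 2001, Theorem II.13]. *For $Q\le k$, all singular values of a $k\times Q$ standard Gaussian matrix lie within $\sqrt Q+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$.*

**Fact 2** [Nisan, 1992]. *For a width $w$, a length $l$ and an error $\alpha'$, there are $b=O(\log(wl/\alpha'))$ and a generator from $O(b\log l)$ bits to $l$ bits with the following property. Using its output in place of uniform bits changes the acceptance probability of any read-once branching program of width $w$ and length $l$ by at most $\alpha'$. Each block of $b$ output bits is computed by $O(\log l)$ evaluations of convolution hash functions on $b$ bits.*

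With fast convolution, the output can be produced in order in $\tilde O(l+b)$ time and $\tilde O(b)$ space.

*Proof of Lemma 1.* Discard probes that depend linearly on earlier ones. By (4), the map $v\mapsto v''$ is injective on the span of the probes. Applying Gram–Schmidt, we may therefore assume that the $v_i''$ are orthonormal, and so $\|v_i'\|\le\Gamma$.

By rotation invariance, the vectors $\xi_i=\Xi v_i''$ are independent standard Gaussians, independent of $G$. After scaling by $\sqrt k$, the answers are $Gv_i'+\xi_i$. Failure of the embedding is an event determined by the answers. Let $\pi_j$ be its probability in the $j$-th of five experiments.

We will twice use the following comparison. Suppose two experiments produce at most $Q$ answers $m_i+\xi_i$ and $m_i'+\xi_i$. Suppose the means are functions of a common hidden variable and of the earlier answers, with $\|m_i-m_i'\|^2\le1/Q$. Each step multiplies the second moment of the likelihood ratio by at most $e^{1/Q}$. By Cauchy–Schwarz, every event satisfies
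$$\Pr{}'(\mathcal E)\le\sqrt{e\Pr(\mathcal E)}.\tag{9}$$

*Experiment 1.* Let $G$ be standard Gaussian. Orthonormalize the full probes in order. By rotation invariance, their images under $[G,\Xi]$ are columns of a $k\times Q$ standard Gaussian matrix. For $k\ge64Q/\varepsilon^2$, Fact 1 with $t=\varepsilon\sqrt k/8$ gives $\pi_1\le2e^{-k\varepsilon^2/128}$.

*Experiment 2.* Condition on all entries of $G$ having magnitude at most $b_0=\sqrt{2\log(4kd)}$. This event has probability at least $1/2$, so $\pi_2\le2\pi_1$. The entries remain independent.

*Experiment 3.* Let $\omega=1/\lceil d(b_0+1+\Gamma)\sqrt{kQ}\rceil$. Generate each entry from a uniform variable by the quantile function of the truncated normal, which is $O(kd)$-Lipschitz. The first $p=O(\log(kd/\omega))$ bits of that variable then determine a multiple of $\omega$ within $\omega$ of the entry, computable in $\operatorname{poly}(p)$ time. Call the resulting matrix $\bar G$.

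Round $v_i'$ to $\bar v_i\in\omega\mathbb Z^d$, and answer $\bar G\bar v_i+\xi_i$. The mean moves by at most $\sqrt k\,d\omega(b_0+1+\Gamma)\le Q^{-1/2}$. By (9), $\pi_3\le\sqrt{e\pi_2}$.

*Experiment 4.* Replace the $dp$ bits of each row by the output of an independent generator from Fact 2, one row at a time. For one replacement, fix the other rows and all the $\xi_i$, and call the row $\bar g$.

The run is determined by the integers $\bar g^\top\bar v_i/\omega^2$. These integers and their partial sums have magnitude at most $M=\lceil d(b_0+1)(\Gamma+1)/\omega^2\rceil$. A prescribed sequence of these integers fixes all the probes. Its occurrence is then decided by a read-once branching program of width $2^p(2M+1)^Q$, which tracks the partial sums.

There are at most $(2M+1)^Q$ sequences. Choose $\alpha'=\alpha^2/(6k(2M+1)^Q)$. Summing over sequences and rows gives $\pi_4\le\pi_3+\alpha^2/6$.

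*Experiment 5.* Keep this pseudorandom matrix and stop rounding the probes. This is the map of the lemma. By (9), $\pi_5\le\sqrt{e\pi_4}$.

For large $c$ we have $\pi_3\le\alpha^2/6$, and hence $\pi_5\le\alpha$. This proves (b). Each generator has $b=\tilde O(k)$, and running the $k$ generators side by side proves (a). □

**Bookkeeping for one phase.** The remaining statements concern a single phase, conditionally on its past. Put $\ell=\log(1/\delta_0)$. We regard the coin in step 3 as tossed before the reward is seen. Since the environment does not see the learner's randomness, $\eta_t$ remains sub-Gaussian given that randomness. All processes are stopped at the end of the phase or at an abort. We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $1/\delta_0$ with probability at most $\delta_0$.

For the analysis, keep a table whose rows are triples (context, feature, reward).

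- It starts with $k$ dummy rows $(0,\sqrt\mu\,e_i,0)$.
- A regression round appends $(x_t,\phi_t,y_t)$.
- A commit ends by appending the dummy row $(0,\sqrt\mu\,v/\|v\|,0)$.

Stack the three parts as $X,\Phi,y$. Then $y=X\theta_*+\eta$, with $\eta$ zero on dummy rows. We claim that there are orthonormal vectors $o_1,o_2,\dots$, one per commit and padded with zeros as the table grows, such that
$$B=\Phi^\top P\Phi,\qquad C=\Pi X^\top P\Phi,\qquad g=\Phi^\top Py,\qquad P=I-\textstyle\sum_io_io_i^\top.\tag{10}$$
This holds initially and is preserved by step 4. At a commit, $o=P\Phi v$ is a unit vector orthogonal to the earlier ones, and
$$f=\Phi^\top o,\qquad\bar z=\Pi z\ \text{ with }\ z=X^\top o,\qquad b=z^\top\theta_*+\zeta\ \text{ with }\ \zeta=o^\top\eta.\tag{11}$$
Replacing $P$ by $P-oo^\top$ and appending the dummy row gives exactly the updates in step 5. This proves the claim.

**Lemma 3.** *We always have $B\succeq\mu I$. Let $M_t$ be the value of $M$ at the start of round $t$, where $M$ is either $B$ or $A+B$. On the event of Theorem 1,*
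$$\sum_{t\text{ regression}}\log\big(1+\|\phi_t\|^2_{M_t^{-1}}\big)\le2N\chi.$$

*Proof.* At a commit, for any vector $q$,
$$q^\top(B-ff^\top)q=\min_a\|q-av\|_B^2\ge\mu\|q\|^2-\mu(q^\top v)^2/\|v\|^2.$$
The first claim follows by induction.

Also by induction, $A-\lambda I$ and $B-\mu I$ have ranges in $\Pi U$, since $\phi_t,v,f,\bar z$ then all lie in $\Pi U$. So at most $N$ eigenvalues of $M$ differ from their initial value.

By (6) and (10), $B\preceq(\mu(N+1)+4T)I$. Moreover $\operatorname{tr}(A-\lambda I)\le2\sum_i\|X^\top o_i\|^2\le2T$. Thus $\mu I\preceq M\preceq e^\chi\mu I$, and the net increase of $\log\det M$ is at most $N\chi$.

A commit replaces $M$ by some $M'\succeq M-ff^\top$. By interlacing, it lowers $\log\det M$ by at most $\chi$. There are at most $N$ commits. The sum in the lemma is the total increase of $\log\det M$ in step 4, so it is at most $2N\chi$. □

**Lemma 4.** *With probability at least $1-\delta_0$, at all times,*
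$$\sum_i\zeta_i^2\le R^2\Big(2\ell+\sum_{t\text{ regression}}\log\big(1+\|\phi_t\|^2_{B_t^{-1}}\big)\Big).$$

*Proof.* Let $\xi=\Phi^\top P\eta$ and $\Theta=\sum_i\zeta_i^2+\|\xi\|_{B^{-1}}^2$.

We first show that a commit does not increase $\Theta$. It has $\zeta=v^\top\xi$, $\xi'=\xi-\zeta f$ and $B'\succeq B-ff^\top$. For any $q$, put $q_0=q-(f^\top q)v$, so that $q_0^\top Bv=0$. Then
$$\begin{aligned}\zeta^2+2q^\top\xi'-\|q\|_{B'}^2&\le\zeta^2+2q_0^\top\xi-\|q_0\|_B^2\\&=2(q_0+\zeta v)^\top\xi-\|q_0+\zeta v\|_B^2\le\|\xi\|_{B^{-1}}^2.\end{aligned}$$
Maximizing over $q$ gives $\zeta^2+\|\xi'\|_{B'^{-1}}^2\le\|\xi\|_{B^{-1}}^2$.

For step 4 we use the method of mixtures, as in Abbasi-Yadkori *et al.* [2011]. We have
$$\frac{\exp(\|\xi\|_{B^{-1}}^2/2R^2)}{\sqrt{\det B}}=(2\pi R^2)^{-k/2}\int\exp\Big(\frac{q^\top\xi-\frac12\|q\|_B^2}{R^2}\Big)\,dq.$$
Step 4 adds $\eta_t\phi_t$ to $\xi$ and $\phi_t\phi_t^\top$ to $B$. By sub-Gaussianity, it multiplies the integrand by a factor of conditional mean at most $1$. Hence
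$$e^{\Theta/2R^2}\prod_{t\text{ regression}}\big(1+\|\phi_t\|^2_{B_t^{-1}}\big)^{-1/2}$$
is a supermartingale, and Ville's inequality applies. □

Let $n_s$ be the number of sampling rounds in the phase. Let $V=\lambda I+\sum_tx_tx_t^\top$, summed over all rounds of the phase so far, and let $\rho$ be the final value of $\log\det(V/\lambda)$. The next proof uses a determinant potential, as in online row sampling [Cohen *et al.*, 2016].

**Lemma 5.** *Outside an event of probability $2\delta_0$, we have $\sum_tp_t\le2n_s+2\ell$ and, on the event of Theorem 1, $n_s\le5\rho+3\ell$.*

*Proof.* Let $\sigma_t$ be the indicator of a sampling round. Its conditional law gives $\mathbb E\,e^{-\sigma_t}\le e^{-p_t/2}$. So $\exp\sum_t(p_t/2-\sigma_t)$ is a supermartingale, which proves the first bound.

Let $W=\lambda I+\sum_{t\text{ sampling}}x_tx_t^\top/p_t$ and $M=V+W-\lambda I$. Then $M\succeq V$ and $M\succeq W$. Put $q_t=\|x_t\|^2_{V^{-1}}$, evaluated at the start of round $t$.

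In that round, $\det V$ is multiplied by $1+q_t$. Also $\det M$ is multiplied by at most $1+q_t+\sigma_tq_t/p_t$, where $0/0=0$. The conditional mean of this factor is at most $(1+q_t)^2$. So $\det(M/\lambda)/\det(V/\lambda)^2$ is a supermartingale. Except with probability $\delta_0$,
$$\log\det(W/\lambda)\le2\rho+\ell.$$
Earlier samples lie in $U$. By (6), at the start of round $t$,
$$\|x_t\|_{W^{-1}}^2\ge\operatorname{dist}(x_t,U)^2/\lambda\ge p_t/2.$$
Each sample therefore multiplies $\det W$ by at least $3/2$, which proves the second bound. □

## B Proof of Lemma 2

The events of Theorem 1 and Lemmas 4 and 5 hold together with probability at least $1-4\delta_0$. We assume them throughout. In a regression round $p_t<1$, so (6) gives
$$s_t^2=\lambda p_t,\qquad\|x_t-u_t\|^2\le2\lambda p_t,\tag{12}$$
where $\phi_t=\Pi u_t$ and $u_t\in U$.

*Part (a).* Fix a round. Since $\Pi$ is a $(\log2)$-embedding of $U$, there is a vector $\vartheta\in\mathbb R^k$ with $\|\vartheta\|\le\sqrt2S$ and $(\Pi z)^\top\vartheta=z^\top\theta_*$ for all $z\in U$.

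Let $Y$ have the committed vectors $\bar z_i$ as columns, and let $\boldsymbol\zeta=(\zeta_i)$. By (11), $A=\lambda I+YY^\top$ and $h=Y(Y^\top\vartheta+\boldsymbol\zeta)$. Lemmas 3 and 4 give
$$\|A^{-1}h-\vartheta\|_A=\|Y\boldsymbol\zeta-\lambda\vartheta\|_{A^{-1}}\le\|\boldsymbol\zeta\|+\sqrt\lambda\,\|\vartheta\|\le\beta.$$
Together with (6), this yields $|\phi_{t,a}^\top A^{-1}h-x_{t,a}^\top\theta_*|\le w_{t,a}$ for every arm. The choice in step 2 then implies $r_t\le2w_t$.

At most $N$ rounds make an insertion, and each has $r_t^2\le4$. Consider any other round. Let $A_t,B_t$ be the matrices at its start, and put $v=A_t^{-1}\phi_t$ and $q=\phi_t^\top v=v^\top A_tv$. Since there is no commit,
$$v^\top B_tv+q^2\le q.$$
Thus $q\le1$. If $q>0$, Cauchy–Schwarz gives
$$\|\phi_t\|^2_{(A_t+B_t)^{-1}}\ge\frac{q^2}{v^\top(A_t+B_t)v}\ge\frac q2.$$
Hence $q\le4\log(1+\|\phi_t\|^2_{(A_t+B_t)^{-1}})$. By Lemma 3, the values $q=\|\phi_t\|_{A_t^{-1}}^2$ in these rounds sum to at most $8N\chi$.

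Now $r_t^2\le8\beta^2\|\phi_t\|^2_{A_t^{-1}}+32S^2s_t^2$. Using (12), Lemma 5 and $n_s\le N$,
$$\sum_{t\in\mathcal P}r_t^2\le4N+64\beta^2N\chi+64S^2\lambda(N+\ell)=O(R^2N^2\iota^2).$$

*Part (b).* We bound the number of commits. Let $E$ have row $(x_t-u_t)^\top$ for each regression row of the table, and zero for each dummy row. Let $\Phi_0$ be $\Phi$ with its regression rows set to zero. Then $\|\Phi_0\|_2^2\le\mu(N+1)\le\lambda/16$. By (11), a commit satisfies
$$f=\bar z-\Pi E^\top o+\Phi_0^\top o.$$
After the insertion, both $z$ and $z-E^\top o$ lie in $U$, the latter being a combination of the $u_t$. Hence $\|\Pi E^\top o\|\le\sqrt2\,\|E^\top o\|$.

Before $A$ is updated, the commit condition gives $\|f\|_{A^{-1}}\ge f^\top v/\|v\|_A\ge1$. Therefore
$$1\le\|\bar z\|_{A^{-1}}+\sqrt{2/\lambda}\,\|E^\top o\|+\tfrac14 .$$
So every commit has $\|\bar z\|_{A^{-1}}\ge1/2$ or $\|E^\top o\|^2\ge\lambda/32$.

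A commit of the first type multiplies $\det A$ by at least $5/4$. Let $O$ have the $o_i$ as columns. At the end of the phase,
$$\det(A/\lambda)=\det(I+Y^\top Y/\lambda)\le\det(I+2O^\top XX^\top O/\lambda)\le\det(I+2X^\top X/\lambda)\le e^{2\rho}.$$
So there are at most $9\rho$ commits of this type.

The $o_i$ are orthonormal, so the number of commits of the second type is at most
$$32\|E\|_F^2/\lambda\le64\textstyle\sum_tp_t\le128(n_s+\ell),$$
by (12) and Lemma 5. The total number of insertions is thus at most
$$129n_s+128\ell+9\rho\le700(\rho+\ell).$$

It remains to bound $\rho$. Bound the $2m$ largest eigenvalues of $V-\lambda I$ by $T$, and use $\log(1+a)\le a$ for the others. Allowing for the lifting, this gives
$$\rho\le2m\log(1+T/\lambda)+\frac{\Lambda(\mathcal P)+S^{-2}}{\lambda}\le2m\iota+1+\frac{\Lambda(\mathcal P)}\lambda.$$
Also $\ell+1\le\iota$. A complete phase has $N$ insertions, so
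$$N\le2100\,m\iota+700\Lambda(\mathcal P)/\lambda\le N/2+700\Lambda(\mathcal P)/\lambda.$$
Hence $\Lambda(\mathcal P)\ge N\lambda/1400$. □
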